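\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Sharp bounds for odd moments of sums of dependent random variables with monotone densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest and the largest third moment of $X_1+\dots+X_d$ over all dependence structures, in every dimension, when the marginals have finite third moments and densities that are all decreasing or all increasing. The marginals need not be identical. We also solve the problem for $d\ge3$ identical normal marginals. The formulas apply to every finite odd moment, about any point. For decreasing densities, the lower bound extends to concave--convex functions of the sum with equal limiting slopes, under Lipschitz and integrability conditions. Each bound is the value of a convex program whose only unknown is a monotone function of one variable. The proof writes the objective as a mixture of nested layers and builds one coupling that meets the bounds for all layers at once. For the same marginals, we obtain the exact joint range of the variance and the third central moment of the sum.
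\end{abstract}

\section{Introduction}\label{sec:intro}

A risk manager usually knows more about each position in a portfolio than about how the positions move together. It is then natural to ask how much the portfolio can vary when only the marginal distributions are fixed. For $S=X_1+\dots+X_d$ and a function $f$, this is the Fr\'echet problem
\begin{equation}\label{eq:problem}
m_d^f=\inf\{\E[f(S)]:X_i\sim F_i\},\qquad M_d^f=\sup\{\E[f(S)]:X_i\sim F_i\}.
\end{equation}

For $d\ge3$, exact solutions are known mainly for two kinds of objective. If $f$ is convex, the comonotonic coupling is a maximizer \citep{T80}. The minimum was found by \citet{WW11} for a common monotone density and by \citet{JHW16} for different decreasing densities; see also \citet{BJW14}. The second kind consists of tail probabilities, quantiles and averages of quantiles over one range. These are treated by \citet{WPY13} and \citet{BLLW25}, again under monotonicity of the densities. For functions that change curvature, \citet{U97} solves the case of two uniform marginals, and \citet{MWW19} describe all possible sums of $d\ge3$ standard uniform variables.

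The simplest objective outside these two kinds is the third central moment, $f(s)=(s-\E[S])^3$. It is the motivation for recent work on coskewness. \citet{BCRV23} find sharp bounds on $\E[X_1\cdots X_d]$ for centred symmetric marginals, and \citet{BC26} characterize by parity polytopes when the corresponding absolute-value bounds are attained. The latter authors interpret coskewness as one term in the third central moment of a portfolio. The remaining terms also depend on the coupling, however. For three standard normal marginals, the coupling of maximal coskewness gives $\E[S^3]=6\E[|X_1|^3]\approx9.6$, whereas the formula proved below gives a maximum of about $19.6$.

In this paper, we bound the whole moment. To our knowledge, no exact solution was available for general monotone densities or for normal marginals when $d\ge3$. Our contributions are as follows.

First, we bound \eqref{eq:problem} for arbitrary marginals when $f$ is an integrable mixture of nested layers (Definition~\ref{def:layered} and Theorem~\ref{thm:universal}). This class contains the odd powers. Second, for decreasing densities, possibly all different, we prove that the lower bound is sharp for every such $f$ (Theorem~\ref{thm:lower}). The upper bound is sharp for these marginals when $f$ is also odd about its inflection point (Theorem~\ref{thm:upper}). Increasing densities follow by reflection. Third, we obtain both sharp bounds for $d\ge3$ identical normal marginals (Theorem~\ref{thm:normal}). Finally, in all these cases and with finite third moments, we determine which pairs of variance and third central moment are possible (Corollary~\ref{cor:region}).

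Two earlier ideas are used throughout. Our bound for a single layer is a form of the convolution bound of \citet{BLLW25}, and the coupling that attains it is that of \citet{JHW16}, which rests on the joint mixability theorem of \citet{WW16}. The main new step is to show that the couplings for different layers can be merged, although each layer sets aside a different amount of probability.

Section~\ref{sec:prelim} introduces the notation and the universal bounds. Section~\ref{sec:sharp} treats monotone densities, and Section~\ref{sec:identical} identical marginals. Sections~\ref{sec:numerical} and~\ref{sec:application} contain examples and the application to skewness, and Section~\ref{sec:conclusion} concludes. Longer proofs are in Appendix~\ref{app:proofs}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Preliminaries}

Let $d\ge2$, and let $F_1,\dots,F_d$ have finite means and quantile functions $Q_1,\dots,Q_d$. Put $Q=\sum_iQ_i$ and $\mu=\E[S]$. Probability spaces are atomless and are enlarged when needed, and $U$ is uniform on $(0,1)$. We write $\E[Y;A]=\E[Y\mathbf 1_A]$. The \emph{part of $F_i$ on} $I\subset[0,1]$ is the image under $Q_i$ of Lebesgue measure on $I$. A coupling of $d$ parts of equal mass is a measure on $\R^d$ with these marginals.

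Distributions are \emph{jointly mixable} if they have a coupling with constant sum. We use the following theorem of \citet{WW16}.

\begin{lemma}\label{lem:jm}
For $i=1,\dots,d$, let $G_i$ have mean $\theta_i$ and a nonincreasing density on its bounded support $[l_i,h_i]$. Then $G_1,\dots,G_d$ are jointly mixable if
\[
\sum_il_i+\max_i(h_i-l_i)\le\sum_i\theta_i .
\]
\end{lemma}

The original statement also requires $\sum_i\theta_i\le\sum_ih_i-\max_i(h_i-l_i)$. This follows from the displayed condition because $\theta_i\le(l_i+h_i)/2$.

\begin{definition}[Layered function]\label{def:layered}
Let $\nu$ be a $\sigma$-finite Borel measure on an interval $T$, and let $c\in\R$. Let $\alpha:T\to(-\infty,c]$ be nonincreasing and $\beta:T\to[c,\infty)$ nondecreasing. The associated \emph{layers} and \emph{layered function} are
\[
\lambda_t(s)=(s-\beta(t))_+-(\alpha(t)-s)_+,\qquad f(s)=\int_T\lambda_t(s)\,\nu(\mathrm dt).
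\]
We call $f$ \emph{odd about $c$} if $T=(0,\infty)$, $\alpha(t)=c-t$ and $\beta(t)=c+t$. We call $f$ \emph{integrable} if $\Gamma(t):=\E[|\lambda_t(Q(U))|]$ is $\nu$-integrable.
\end{definition}

For odd $k\ge3$, the power $(s-c)^k$ is odd about $c$, with $\nu(\mathrm dt)=k(k-1)t^{k-2}\d t$. It is integrable if the marginals have finite $k$th moments.

More generally, let $f$ be locally Lipschitz, concave on $(-\infty,c]$ and convex on $[c,\infty)$. Suppose that $f'$ has the same limit, finite or not, at $\pm\infty$. Subtracting an affine function shifts both values in \eqref{eq:problem} by a constant, so we may assume $f(c)=0$ and $\inf f'=0$. Then $f$ is layered: take Lebesgue measure on $(0,f'(\infty))$, and let $[\alpha(t),\beta(t)]$ be the closure of $\{f'\le t\}\cup\{c\}$.

Since $|\lambda_t|$ is convex, every coupling satisfies $\E[|\lambda_t(S)|]\le\Gamma(t)$. The set of couplings is weakly compact, and $\E[\lambda_t(S)]$ is continuous on it by uniform integrability. By dominated convergence, both extrema in \eqref{eq:problem} are attained when $f$ is integrable.

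\subsection{Universal bounds}

Fix $0\le a\le b\le1$ and $x\in\R$. For $\gamma\in[0,\infty)^d$ with $|\gamma|:=\sum_i\gamma_i\le b-a$, define a \emph{width} and $d$ \emph{windows} by
\[
w=b-a-|\gamma|,\qquad I_i=[\,b-\gamma_i-w,\ b-\gamma_i\,]=\Big[\,a+\sum_{k\ne i}\gamma_k,\ b-\gamma_i\Big].
\]
Set
\begin{equation}\label{eq:D}
J(\gamma)=wx-\sum_{i=1}^d\int_{I_i}Q_i(u)\d u,\qquad D(a,b;x)=\max_\gamma J(\gamma).
\end{equation}
The function $D$ is continuous, nonnegative, and nondecreasing in $x$.

\begin{lemma}\label{lem:event}
For every coupling, every event $A$ of probability $p$, and every $x\in\R$,
\begin{align}
\E[(x-S)_+;A^c]&\ge D(p,1;x),\label{eq:ev1}\\
\E[S;A]-\E[(x-S)_+;A^c]&\le\int_{1-p}^1Q(u)\d u-D(0,1-p;x).\label{eq:ev2}
\end{align}
\end{lemma}

\begin{proof}
On $A^c$, write $X_i=R_i(V_i)$, where $R_i$ is nondecreasing and $V_i$ is distributed according to Lebesgue measure on $(0,1-p)$. Then $Q_i(u)\le R_i(u)\le Q_i(u+p)$ a.e. Fix $\gamma$, and let $I_i$ be its windows for $(a,b)=(0,1-p)$. The event $A^c\cap\bigcap_i\{V_i\le1-p-\gamma_i\}$ contains an event $B$ of probability $w$. Hence
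\[
\E[(x-S)_+;A^c]\ge\E[x-S;B]\ge wx-\sum_i\int_{I_i}R_i .
\]
The windows for $(p,1)$ are $I_i+p$, which gives \eqref{eq:ev1}. For \eqref{eq:ev2}, use
\[
\E[X_i;A]+\int_{I_i}R_i=\E[X_i]-\int_{(0,1-p)\setminus I_i}R_i\le\int_{1-p}^1Q_i+\int_{I_i}Q_i .\qedhere
\]
\end{proof}

For $t\in T$ and $p\in[0,1]$, define
\begin{align}
H(t,p)&=\mu-\beta(t)+p\,(\beta(t)-\alpha(t))+D(p,1;\beta(t)),\label{eq:H}\\
K(t,p)&=\int_{1-p}^1(Q(u)-\beta(t))\d u-D(0,1-p;\alpha(t)).\label{eq:K}
\end{align}
Taking $\gamma=0$ shows that $H\ge-\Gamma$, and $D\ge0$ shows that $K\le\Gamma$. The integrals below are therefore well defined. Let $\mathcal P$ be the set of nonincreasing functions from $T$ to $[0,1]$.

\begin{theorem}\label{thm:universal}
For all marginals with finite means and every integrable layered $f$,
\begin{equation}\label{eq:universal}
\inf_{p\in\mathcal P}\int_TH(t,p(t))\,\nu(\mathrm dt)\le m_d^f\le M_d^f\le\sup_{p\in\mathcal P}\int_TK(t,p(t))\,\nu(\mathrm dt).
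\end{equation}
\end{theorem}

\begin{proof}
For any event $A$,
\begin{equation}\label{eq:split}
\lambda_t(S)\le S-\beta(t)+(\beta(t)-\alpha(t))\mathbf 1_A+(\beta(t)-S)_+\mathbf 1_{A^c},
\end{equation}
with equality for $A=\{S<\alpha(t)\}$. By \eqref{eq:ev1}, $\E[\lambda_t(S)]\ge H(t,\p(S<\alpha(t)))$. By \eqref{eq:ev2} with $A=\{S>\beta(t)\}$, we have $\E[\lambda_t(S)]\le K(t,\p(S>\beta(t)))$. Both probabilities are nonincreasing in $t$, and it remains to integrate.
\end{proof}

\section{Sharp bounds for monotone densities}\label{sec:sharp}

In Theorem~\ref{thm:universal}, the only link between different layers is the monotonicity of $p$. We now give conditions under which no other link is needed.

\begin{assumption}\label{ass:convex}
Each $Q_i$ is convex and integrable on $(0,1)$.
\end{assumption}

This holds when each $F_i$ has a finite mean and a nonincreasing density on its support. Examples are the uniform and exponential laws and Pareto laws with finite mean. An atom at the left endpoint is allowed, and positive portfolio weights can be absorbed into the marginals.

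\subsection{Optimal windows}

Call the marginals \emph{regular} if Assumption~\ref{ass:convex} holds and each $Q_i$ is strictly increasing, strictly convex and unbounded. We assume regularity in this subsection and the next. Write $l_i$ and $h_i$ for the values of $Q_i$ at the left and right ends of $I_i$, and put $\ell=x-\sum_il_i$.

\begin{lemma}\label{lem:windows}
On the set where $D(a,b;x)>0$, the maximizer $\gamma$ in \eqref{eq:D} is unique and continuous in $(a,b,x)$. It has the following properties.
\begin{enumerate}[(1)]
\item For every $i$,
\begin{equation}\label{eq:kkt}
h_i+\sum_{k\ne i}l_k\le x,\quad\text{that is,}\quad h_i-l_i\le\ell,\qquad\text{with equality if }\gamma_i>0 .
\end{equation}
If $b=1$, then every $\gamma_i$ is positive.
\item Let primes refer to a second point $(a',b,x')$ of this set, with $x'\le x$. If $w'\le w$, then $\gamma'\ge\gamma$ coordinatewise. The condition $w'\le w$ holds whenever $a'=a$.
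\end{enumerate}
\end{lemma}

\begin{proof}
For $w>0$,
\begin{equation}\label{eq:average}
J(\gamma)=w\Big(x-\sum_i\int_0^1Q_i(b-\gamma_i-vw)\d v\Big).
\end{equation}
The width is affine in $\gamma$, and the second factor is strictly concave. Thus $\log J$ is strictly concave on the convex set $\{J>0\}$. This gives uniqueness, and continuity follows by compactness. At the maximizer $w>0$, and $\partial J/\partial\gamma_i=h_i+\sum_{k\ne i}l_k-x$. This derivative is $+\infty$ if $b=1$ and $\gamma_i=0$. Part (1) follows.

For (2), suppose that $w'\le w$ and $\gamma_i'<\gamma_i$. Both ends of $I_i'$ lie strictly to the right of the corresponding ends of $I_i$. Chord slopes of a strictly convex function increase strictly with each endpoint, so \eqref{eq:kkt} gives
\[
\frac{\ell}{w}=\frac{h_i-l_i}{w}<\frac{h_i'-l_i'}{w'}\le\frac{\ell'}{w'} .
\]
Also $h_i'>h_i$ and $h_i'+\sum_{k\ne i}l_k'\le x'\le x=h_i+\sum_{k\ne i}l_k$. Hence $l_k'<l_k$ for some $k$. Both ends of $I_k$ have then moved strictly to the left, and in particular $\gamma_k'>0$. The same comparison of chords gives $\ell'/w'<\ell/w$, a contradiction.

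If $a'=a$ and $x'<x$, adding the two optimality inequalities gives $(x-x')(w-w')\ge0$.
\end{proof}

\subsection{Couplings from nested windows}

Fix $b$. A \emph{path} is a continuous map $\tau\mapsto(a(\tau),x(\tau))$ from $\R$ to $[0,b]\times\R$ such that $a$ is nondecreasing, $a_0:=a(-\infty)<b$, and $x$ is nonincreasing from $+\infty$ to $-\infty$. The function $D(\tau)=D(a(\tau),b;x(\tau))$ is positive near $-\infty$ and zero near $+\infty$. Let $\tau^*$ be its first zero.

\begin{lemma}\label{lem:peel}
Suppose that $\gamma(\tau)$ is nondecreasing for $\tau<\tau^*$. Then the parts of $F_1,\dots,F_d$ on $(a_0,b)$ have a coupling $\pi$ with the following property. For each $\tau$, one can discard mass at most $a(\tau)-a_0$ from $\pi$ so that the integral of $(x(\tau)-S)_+$ over the rest is at most $D(\tau)$.
\end{lemma}

\begin{proof}
Since $J(\gamma)\ge J(0)$, the product $x|\gamma|$ is bounded above, so $\gamma(-\infty)=0$. As $\tau\uparrow\tau^*$, the windows decrease to windows of some width $w^*$. These satisfy $J=0$ and the inequalities in \eqref{eq:kkt}. If $w^*>0$, the normalized parts on these windows have means that sum to $x(\tau^*)$. By Lemma~\ref{lem:jm}, the parts have a coupling $\pi^*$ with constant sum $x(\tau^*)$. If $w^*=0$, put $\pi^*=0$.

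Let $z_0(\tau)=(l_1,\dots,l_d)$, and let $z_i(\tau)$ be the same vector with $l_i$ replaced by $h_i$. Define
\begin{equation}\label{eq:coupling}
\pi=\int_{-\infty}^{\tau^*}\delta_{z_0(\tau)}\d a(\tau)+\sum_{i=1}^d\int_{-\infty}^{\tau^*}\delta_{z_i(\tau)}\d\gamma_i(\tau)+\pi^* .
\end{equation}
Coordinate $i$ takes the value $l_i$ with mass $\mathrm d(a+\sum_{k\ne i}\gamma_k)$, and the value $h_i$ with mass $\mathrm d\gamma_i$. These masses are the displacements of the two ends of $I_i$, which move continuously and monotonically. Hence $\pi$ has the required marginals. By \eqref{eq:kkt}, the sum of $z_0(\tau)$ is at most $x(\tau)$, and the sum of $z_i(\tau)$ equals $x(\tau)$ for $\mathrm d\gamma_i$-a.e.\ $\tau$.

Given $\tau$, discard the points $z_0$ placed up to time $\min(\tau,\tau^*)$. If $\tau\ge\tau^*$, all remaining sums are at least $x(\tau)$. If $\tau<\tau^*$, the remaining points placed up to time $\tau$ have sums at least $x(\tau)$ and contribute nothing. The later points, including $\pi^*$, have sums at most $x(\tau)$, and their marginals are the parts on $I_i(\tau)$. They contribute exactly $J(\gamma(\tau))=D(\tau)$.
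\end{proof}

Part (1) of the next result recovers the minimal coupling of \citet{JHW16}. Part (3) is what allows the layers to be merged.

\begin{proposition}\label{prop:nested}
For regular marginals, the following hold.
\begin{enumerate}[(1)]
\item The parts on any interval $(a,b)$ have a coupling under which the integral of $(x-S)_+$ is at most $D(a,b;x)$ for every $x$.
\item $H(t,\cdot)$ is convex and $K(t,\cdot)$ is concave.
\item If $b=1$, then $\gamma(\tau)$ is nondecreasing on $(-\infty,\tau^*)$ along every path.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), apply Lemmas~\ref{lem:windows}(2) and~\ref{lem:peel} to a path with constant $a$.

By (1), equality is attained in \eqref{eq:ev1} by placing the parts on $(0,p)$ in $A$. It is attained in \eqref{eq:ev2} by placing the parts on $(1-p,1)$ in $A$. The left-hand sides, and $\p(A)$, are linear in the joint law of $(X_1,\dots,X_d,\mathbf 1_A)$. Mixing two such laws shows that $D(\cdot,1;x)$ is convex and that $K(t,\cdot)$ is concave. This proves (2).

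For (3), we may first raise $a$ and then lower $x$, and $D$ is positive at the intermediate point. The second move is covered by Lemma~\ref{lem:windows}(2). So let $a<a'$ and $x'=x$; it suffices to prove $w'\le w$.

For fixed $\gamma$ we have $\partial J/\partial a=-\ell$. Thus the right derivative of $D(\cdot,1;x)$ at $a$ is at least $-\ell$, and its left derivative at $a'$ is at most $-\ell'$. Convexity gives $\ell'\le\ell$. Suppose that $w'>w$. Then $|\gamma'|<|\gamma|$, so $h_i'>h_i$ for some $i$. Since equality holds in \eqref{eq:kkt}, also $l_i'=h_i'-\ell'>l_i$. Comparing chords gives $\ell'/w'>\ell/w$, which contradicts $\ell'\le\ell$ and $w'>w$.
\end{proof}

\subsection{Attainability of the lower and upper bounds}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:convex} hold, and let $f$ be layered and integrable. For every $p\in\mathcal P$, there is a single coupling such that
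\begin{equation}\label{eq:all}
\E[\lambda_t(S)]\le H(t,p(t))\quad\text{for all }t\in T .
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
m_d^f=\min_{p\in\mathcal P}\int_TH(t,p(t))\,\nu(\mathrm dt).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that the marginals are regular. If $p\equiv1$, then \eqref{eq:all} holds for every coupling by \eqref{eq:split}. Otherwise, consider the points $(a,x)=(p(t),\beta(t))$. On this set, $a$ is a nondecreasing $1$-Lipschitz function of $\tau=a-x$. Extend it to $\R$ by continuity, by linear interpolation, and by constants beyond the ends, and put $x(\tau)=a(\tau)-\tau$. This is a path with $b=1$ through all the points.

By Proposition~\ref{prop:nested}(3), Lemma~\ref{lem:peel} applies. Complete $\pi$ by coupling the parts on $(0,a_0)$ comonotonically. Given $t$, let $A$ consist of this added mass and the mass discarded at the corresponding $\tau$. Then $\p(A)\le p(t)$, and \eqref{eq:split} gives \eqref{eq:all}.

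In general, the functions $Q_i^\varepsilon(u)=Q_i(u)-\varepsilon\log(1-u)$ define regular marginals. Replacing each $Q_i^\varepsilon(U_i)$ by $Q_i(U_i)$ changes $S$ by $d\varepsilon$ in $L^1$. The functions $H$ and $K$ change by at most $2d\varepsilon$. We thus obtain \eqref{eq:all} up to an error of $3d\varepsilon$, and a weak limit removes the error.

Integrating \eqref{eq:all} and using Theorem~\ref{thm:universal} gives the value in \eqref{eq:lower}. The minimum is attained by $p(t)=\p(S<\alpha(t))$ for any minimizing coupling.
\end{proof}

For regular marginals and an optimal $p$, the proof gives a minimizer explicitly. It has one curve on which all risks are low and comonotonic, $d$ curves on which one high risk is offset by all the others, and one block with constant sum. The same low values may be shared between the first curve and the others, and $p$ determines the proportions.

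\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:convex} hold, and let $f$ be layered, integrable and odd about $c$. Then
\begin{equation}\label{eq:upper}
M_d^f=\max_{p\in\mathcal P}\int_0^\infty K(t,p(t))\,\nu(\mathrm dt).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Unlike the proof of Theorem~\ref{thm:lower}, it uses the optimality of $p$. Oddness forces an optimal $p$ to stay constant while two or more coordinates of $\gamma$ are positive, and the layers can be merged in the remaining cases.

Proposition~\ref{prop:nested}(2) extends to Assumption~\ref{ass:convex} by the approximation above. Hence \eqref{eq:lower} and \eqref{eq:upper} are convex programs in one monotone function, whatever the dimension. They are of the type solved by pooling adjacent violators \citep{BBBB72}. By \eqref{eq:average}, evaluating $D$ amounts to maximizing a log-concave function.

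If all the densities are increasing, the theorems apply to $-X_1,\dots,-X_d$ and the layered function $s\mapsto-f(-s)$. They then give $M_d^f$ for every integrable layered $f$, and $m_d^f$ when $f$ is also odd about $c$.

\section{Identically distributed marginals}\label{sec:identical}

With a common decreasing density, the upper bound has only one real parameter. The proof is in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:identical}
In the setting of Theorem~\ref{thm:upper}, suppose that $F_1=\dots=F_d$. Then
\[
M_d^f=\max_{0\le p\le1}\Big\{\int_{1-p}^1f(Q(u))\d u-\int_0^\infty D(0,1-p;c-t)\,\nu(\mathrm dt)\Big\}.
\]
\end{corollary}

Identical marginals also let us go beyond monotone densities. Restricting \eqref{eq:D} to $\gamma=(g,\dots,g)$ gives
\[
D^\circ(p,1;x)=\max_{0\le g\le(1-p)/d}\Big\{(1-p-dg)x-d\int_{p+(d-1)g}^{1-g}Q_1(u)\d u\Big\}.
\]
Define $H^\circ$ by \eqref{eq:H} with $D^\circ$ in place of $D$, so that $-\Gamma\le H^\circ\le H$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The following substitute for Lemma~\ref{lem:jm} is proved in Appendix~\ref{app:proofs}.

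\begin{lemma}\label{lem:normal}
Let $d\ge3$, and let $G$ be the standard normal law conditioned on a bounded interval $[l,h]$. If its mean $\theta$ satisfies $h+(d-1)l=d\theta$, then $d$ copies of $G$ are jointly mixable.
\end{lemma}

\begin{theorem}\label{thm:normal}
Let $d\ge3$, let $F_1=\dots=F_d$ be normal, and let $f$ be layered and integrable. Then \eqref{eq:lower} holds, both with $H$ and with $H^\circ$. Moreover, $M_d^f=-m_d^{\tilde f}$ for the integrable layered function $\tilde f(s)=-f(2\mu-s)$.
\end{theorem}

\begin{proof}
We may assume that the marginals are standard. It suffices to prove \eqref{eq:all} with $H^\circ$, since $H^\circ\le H$ and Theorem~\ref{thm:universal} applies. Replacing $p$ by $\max(p,\varepsilon)$ and taking a weak limit, we may assume that $p$ is bounded away from zero.

For $0<a<1$, put $l=\Phi^{-1}(a+(d-1)g)$, $h=\Phi^{-1}(1-g)$ and $\psi_a(g)=h+(d-1)l$. The function maximized in $D^\circ(a,1;x)$ has derivative $d(\psi_a(g)-x)$, and $\psi_a(0+)=\infty$. The derivative $\psi_a'=(d-1)^2/\phi(l)-1/\phi(h)$ has the sign of
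\[
k(g)=2\log(d-1)-(h^2-l^2)/2 .
\]
At a zero of $k$, we have $h>|l|$ and $k'=(h+l/(d-1))/\phi(h)>0$. Thus $\psi_a$ decreases strictly and then increases strictly.

It follows that, where $D^\circ>0$, the unique maximizer is the smallest root of $\psi_a(g)=x$. It is continuous in $(a,x)$ and satisfies \eqref{eq:kkt} with equality. Since $\psi_a$ increases with $a$, it is nondecreasing along every path. These are the properties of $\gamma$ used in Lemma~\ref{lem:peel}, and $D^\circ$ has a first zero along the path because $a_0>0$. The final windows are jointly mixable by Lemma~\ref{lem:normal}. The proofs of Lemma~\ref{lem:peel} and of the regular case of Theorem~\ref{thm:lower} now apply with $D^\circ$. The last assertion follows from the symmetry of the normal law.
\end{proof}

\section{Numerical illustration}\label{sec:numerical}

Take $d=3$, a common marginal $F$, and $f(s)=(s-\mu)^3$. The values in this section are rounded numerical evaluations and play no role in the proofs.

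The derivative of $H^\circ$ in $p$ is $2t-\ell$ where $D^\circ>0$, and $2t$ in the interior of the set where $D^\circ=0$. It vanishes when
\[
l=\frac{\mu-t}{d},\qquad h=l+2t,\qquad p=F(l)-(d-1)(1-F(h)).
\]
In both examples of Table~\ref{tab:values}, the optimal $p$ follows the positive part of this expression for $t\ge t_0$ and is constant for $t\le t_0$. The point $t_0$ solves $\int_0^{t_0}t\,\partial_pH^\circ\d t=0$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Marginal & $t_0$ & Minimum & Independent & Comonotonic & Maximum\\
\midrule
Standard exponential & $1.8$ & $-2.9$ & $6$ & $54$ & $58$\\
Standard normal & $2.3$ & $-19.6$ & $0$ & $0$ & $19.6$\\
\bottomrule
\end{tabular}
\caption{Third central moment of $X_1+X_2+X_3$.}
\label{tab:values}
\end{table}

Comonotonicity is extremal in neither example, and three exponential risks can have a negatively skewed sum. Their minimum cannot be found from the convex order alone. Indeed, replace $3X_1$ by its conditional mean on $\{X_1>1/3\}$. The result lies below the comonotonic sum in convex order, but its third central moment is about $-4.0$.

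\section{Application to skewness measurement}\label{sec:application}

The variance of a portfolio also changes with the dependence structure, so skewness must be studied jointly with it. Our theorems allow this because the centre $c$ is arbitrary. Let $m(c)$ and $M(c)$ be the bounds \eqref{eq:problem} for $f(s)=(s-c)^3$.

\begin{corollary}\label{cor:region}
Suppose that the marginals have finite third moments. Suppose also that their densities are all decreasing, or are all increasing, or that $d\ge3$ and the marginals are identical and normal. Then $m(c)$ and $M(c)$ are given by Theorems~\ref{thm:lower}--\ref{thm:normal}, after reflection in the increasing case. There is a coupling with $\operatorname{Var}(S)=v$ and $\E[(S-\mu)^3]=\kappa$ if and only if
\[
m(c)\le\kappa+3(\mu-c)v+(\mu-c)^3\le M(c)\quad\text{for every }c\in\R .
\]
\end{corollary}

\begin{proof}
The middle term is $\E[(S-c)^3]$, so the inequalities are necessary. The pair $(v,\kappa)$ is a continuous affine function of the coupling, so its range is compact and convex. A point outside the range can be strictly separated from it by a linear functional. By compactness, we may perturb the functional so that the coefficient of $\kappa$ is nonzero. It is then a multiple of $\kappa+3(\mu-c)v$ for some $c$, and the point violates one of the inequalities.
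\end{proof}

For these marginals, the corollary gives sharp bounds on the third moment when the portfolio variance is known. It also determines the possible values of the skewness $\kappa/v^{3/2}$, for $v>0$, and the worst case of any mean--variance--skewness criterion.

\section{Conclusion}\label{sec:conclusion}

We have found the exact range of every finite odd moment of a sum, for densities that are monotone in the same direction and for $d\ge3$ identical normal marginals. In these cases, a problem over all $d$-dimensional couplings reduces to a convex program in one monotone function.

Several questions remain. For decreasing densities, our upper bound is proved sharp only for odd objectives. We have not treated normal marginals with different variances, or portfolios that combine increasing and decreasing densities. Theorem~\ref{thm:universal} still gives valid bounds in those settings, but we make no claim that they are attained.

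\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:universal}, it suffices to show that $M_d^f\ge\int K(t,p(t))\,\nu(\mathrm dt)$ for each $p\in\mathcal P$ whose integral is finite. The maximum is then attained by $p(t)=\p(S>c+t)$ for any maximizing coupling.

\smallskip\noindent\emph{Step 1: reduction to finitely many layers.}
Restricting $\nu$ to a set $E$ changes $M_d^f$ by at most $\int_{E^c}\Gamma\d\nu$. We may therefore assume that $\nu$ is finite and has bounded support. By the law of large numbers, there are finitely supported measures $\nu_n\to\nu$ weakly, along which the integrals of $K(t,p(t))$ converge as well. The functions $t\mapsto\E[\lambda_t(S)]$ are uniformly bounded and $1$-Lipschitz, so the corresponding maxima converge to $M_d^f$.

We may thus assume that $\nu$ has positive masses $\nu_j$ at $0<t_1<\dots<t_n$. The approximation in the proof of Theorem~\ref{thm:lower} lets us assume regular marginals. Write
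\[
\alpha_j=c-t_j,\quad\beta_j=c+t_j,\quad K_j=K(t_j,\cdot),\quad D_j(p)=D(0,1-p;\alpha_j).
\]
Fix $\hat p<1$, and let $(p_j)$ maximize $\sum_j\nu_jK_j(p_j)$ subject to $\hat p\ge p_1\ge\dots\ge p_n\ge0$. We construct a coupling with
\begin{equation}\label{eq:goal}
\E[\lambda_{t_j}(S)]\ge K_j(p_j)\quad\text{for every }j.
\end{equation}
Since the $K_j$ are continuous, letting $\hat p\uparrow1$ then finishes the proof.

\smallskip\noindent\emph{Step 2: where $p_j$ can change.}
We claim that if $p_{j+1}<p<p_j$ and $D_{j+1}(p)>0$, then the maximizer $\gamma$ for $D_j(p)$ has exactly one nonzero coordinate.

Either $p_j$ or $p_{j+1}$ can be moved alone within $[p_{j+1},p_j]$. By optimality and Proposition~\ref{prop:nested}(2), $K_j$ is nondecreasing and $K_{j+1}$ is nonincreasing on this interval. Let primes refer to the maximizer for $D_{j+1}(p)$. Holding $\gamma$ fixed in \eqref{eq:K} gives a differentiable local majorant of $K_j$ that touches it at $p$. Holding $\gamma'$ fixed does the same for $K_{j+1}$. The derivatives of these majorants therefore satisfy
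\begin{equation}\label{eq:slopes}
Q(1-p)-\sum_ih_i-2t_j\ \ge\ 0\ \ge\ Q(1-p)-\sum_ih_i'-2t_{j+1}.
\end{equation}
The first inequality rules out $\gamma=0$.

Put $\Delta=t_{j+1}-t_j$. By Lemma~\ref{lem:windows}(2), $\gamma'\ge\gamma$, so $h_k'\le h_k$ and $l_k'\ge l_k$ for all $k$. If $\gamma_i>0$, then \eqref{eq:kkt} gives
\[
h_i-h_i'=\Delta+\sum_{k\ne i}(l_k'-l_k)\ge\Delta .
\]
Hence $\gamma_i'>\gamma_i$, so $l_k'>l_k$ for $k\ne i$, and in fact $h_i-h_i'>\Delta$. Two positive coordinates would give $\sum_i(h_i-h_i')>2\Delta$, contrary to \eqref{eq:slopes}. This proves the claim.

\smallskip\noindent\emph{Step 3: a route through the layers.}
If $D(0,b;x)>0$ and $0<b'<b$, then $D(0,b';x)>0$. To see this, multiply $\gamma$ by $b'/b$ in \eqref{eq:average}.

Let $r$ be the first index with $D_r(p_r)=0$, or $r=n+1$ if there is none. If $2\le r\le n$, let $\bar p$ be the largest zero of $D_r$ in $[p_r,p_{r-1}]$. Put $\bar p=p_1$ if $r=1$, and $\bar p=p_n$ if $r=n+1$. In the $(p,x)$ plane, follow the polygonal line
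\[
(p_1,+\infty)\to(p_1,\alpha_1)\to(p_2,\alpha_1)\to(p_2,\alpha_2)\to\cdots\to(p_{r-1},\alpha_{r-1})\to(\bar p,\alpha_{r-1})\to(\bar p,-\infty).
\]
For $r=1$, this is just the line $p=\bar p$. Stop at the first zero of $D(0,1-p;x)$. By the preceding observation, this zero has the form $(\bar p,x^*)$ and comes after every $(p_j,\alpha_j)$ with $j<r$. Moreover, $x^*\ge\alpha_r$ if $r\le n$.

Write $b=1-p$. Where $p$ is constant, $\gamma$ is nondecreasing by Lemma~\ref{lem:windows}(2). Inside a segment where $x$ is constant, Step~2 shows that exactly one $\gamma_i$ is positive. The index $i$ is fixed along the segment by continuity. Thus $I_i=[0,w]$ and $I_k=[b-w,b]$ for $k\ne i$, where $w\in(0,b)$ maximizes
\[
wx-\int_0^wQ_i-\sum_{k\ne i}\int_{b-w}^bQ_k
\]
over $[0,b]$. The derivative in $w$ is $x-Q_i(w)-\sum_{k\ne i}Q_k(b-w)$, which is strictly decreasing in $b$. For nearby values $b<b'$, both optimal widths are feasible in both problems, so $w'\le w$. Hence $w$ is nonincreasing along the segment.

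\smallskip\noindent\emph{Step 4: the coupling.}
We place mass along the route so that the unused part of $F_k$ is always its part on $I_k\cup[b,1]$. Each point is labelled \emph{lower} or \emph{upper}.
\begin{itemize}
\item Where $p$ is constant, place lower mass $\mathrm d\gamma_i$ at $z_i$ for each $i$, as in \eqref{eq:coupling}.
\item Where $x$ is constant, let $i$ be the index from Step~3. Place lower mass $-\mathrm dw$ at $z_i$. Place upper mass $\mathrm db$ at the vector obtained from $z_i$ by replacing $h_i$ with $Q_i(b)$.
\item At the stopping point, couple the parts on the limiting windows with constant sum $x^*$, and label them lower. This is possible by Lemma~\ref{lem:jm}, as in the proof of Lemma~\ref{lem:peel}. Couple the parts on $[1-\bar p,1]$ comonotonically, and label them upper.
\end{itemize}
In the second rule, the unused levels are $[0,w]\cup[b,1]$ for coordinate $i$ and $[b-w,1]$ for the others. The masses placed match the displacements of these endpoints. The result is therefore a coupling of $F_1,\dots,F_d$.

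By \eqref{eq:kkt}, each lower point has sum equal to the current $x$, and each upper point placed along the way has sum at least $x$. The final upper points have sums at least $x^*$, because $J(0)\le0$ at the stopping point.

\smallskip\noindent\emph{Step 5: its value.}
Let $j<r$. Points placed before $(p_j,\alpha_j)$ have sums at least $\alpha_j$, so $\lambda_{t_j}\ge0$ on them. The later lower points have total mass $w$ and sums at most $\alpha_j$, so $\lambda_{t_j}(s)=s-\alpha_j$ on them. The later upper points have total mass $p_j$, and $\lambda_{t_j}(s)\ge s-\beta_j$ holds for all $s$. Hence
\[
\E[\lambda_{t_j}(S)]\ge\sum_k\int_{I_k\cup[1-p_j,1]}Q_k-w\alpha_j-p_j\beta_j=K_j(p_j).
\]
Now let $j\ge r$. All sums are at least $x^*\ge\alpha_j$, and $p_j\le\bar p$. Hence
\[
\E[\lambda_{t_j}(S)]\ge\int_{1-\bar p}^1(Q(u)-\beta_j)_+\d u\ge K_j(p_j).
\]
This proves \eqref{eq:goal}.
\end{proof}

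\begin{proof}[Proof of Corollary~\ref{cor:identical}]
Let $V(p)$ be the expression in braces. It is the $\nu$-integral of
\[
\int_{1-p}^1\lambda_t(Q(u))\d u-D(0,1-p;c-t).
\]
This integrand is continuous in $p$ and $2$-Lipschitz in $t$. It is bounded in absolute value by $2\Gamma(t)$, by \eqref{eq:ev2} for the comonotonic coupling. Thus $V$ is continuous, and the approximations of Step~1 above are uniform in $p$. We may therefore work in the setting of Steps~2--5.

Couple the parts on $(1-p,1)$ comonotonically, and couple the rest by Proposition~\ref{prop:nested}(1). This gives $V(p)\le M_d^f$. Conversely, uniqueness makes all coordinates of $\gamma$ equal. By Step~2, the route has no segment on which $p$ changes, so $p_j=\bar p$ for $j<r$. The inequalities for the upper points in Step~5 then give $\sum_j\nu_jK_j(p_j)\le V(\bar p)$. Letting $\hat p\uparrow1$ yields $M_d^f\le\max V$.
\end{proof}

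\begin{proof}[Proof of Lemma~\ref{lem:normal}]
If $l\ge0$, Lemma~\ref{lem:jm} applies. So let $l=-a<0$. The hypothesis puts $\theta$ strictly below the midpoint of $[-a,h]$. This forces $h>a$, since otherwise the density would be at least as large to the right of the midpoint as at the mirror points on the left. Consequently,
\[
0<\theta\le\phi(a)/\Phi(a),\qquad h=(d-1)a+d\theta\ge2a+3\theta .
\]

We decompose the density into uniform pieces, a device also used by \citet{RU02}, and then regroup them. Let $L$ be the measure on $(0,a]$ with density $y\phi(y)$ and an atom $\phi(a)$ at $a$. Let $R$ be the analogous measure on $(0,h]$. Both have mass $\phi(0)$. For any coupling of $L$ and $R$, the integral of $\mathbf 1_{[-y,z]}$ is $\phi\mathbf 1_{[-a,h]}$. Put $Y=(y+\theta)^2$ and $Z=(z-\theta)^2$. Since $\int_{-y}^z(s-\theta)\d s=(Z-Y)/2$, we have
\begin{equation}\label{eq:balance}
\int Y\d L=\int Z\d R .
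\end{equation}
It suffices to find a coupling of $L$ and $R$ such that
\begin{equation}\label{eq:pairing}
\E[Z\mid y]=Y\qquad\text{and}\qquad z-\theta\le(d-1)(y+\theta).
\end{equation}
Indeed, the pieces with left endpoint $-y$ then form a nonincreasing density with mean $\theta$. By Lemma~\ref{lem:jm}, $d$ copies of it have a coupling with sum $d\theta$. The laws on $[-a,h]$ with this property form a closed convex set, which therefore contains $G$.

The ratio $(y+2\theta)\phi(y+2\theta)/(y\phi(y))$ decreases from $\infty$ to $0$. Let $y_0$ be the point where it equals $1$. With $s=y_0+\theta$, we have $2\theta s=\log\frac{s+\theta}{s-\theta}\ge2\theta/s$, so
\begin{equation}\label{eq:y0}
y_0+\theta\ge1 .
\end{equation}
For $y<\min(y_0,a)$, pair $y$ with $z=y+2\theta$; the density of $R$ is large enough for this. If $y_0\ge a$, pair the atom at $a$ with all that remains of $R$. Then \eqref{eq:pairing} follows from \eqref{eq:balance} and the hypothesis.

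Suppose now that $y_0<a$. Let $\rho$ be the unused part of $R$ on $(0,y_0+2\theta)$. Its mass is $q=\phi(y_0)-\phi(y_0+2\theta)$, and the average $\zeta$ of $Z$ under $\rho$ is less than $(y_0+\theta)^2$. By \eqref{eq:balance}, the measures
\[
\tilde L=(Y-\zeta)\,L|_{(y_0,a]},\qquad\tilde R=(Z-\zeta)\,R|_{(y_0+2\theta,h]}
\]
have equal mass. Couple them comonotonically. We claim that, almost everywhere under this coupling,
\begin{equation}\label{eq:range}
z\ge y+2\theta,\qquad\text{and}\qquad z\le2y+3\theta\ \text{ if }y<a .
\end{equation}
Assume this for the moment. For each unit of mass at $(y,z)$, pair $y$ with $z$ with weight $1/(Z-\zeta)$. Also pair $y$ with $\rho/q$, with weight $1/(Y-\zeta)-1/(Z-\zeta)\ge0$. This uses exactly what remains of $L$ and $R$, and the conditional mean of $Z$ is $Y$. The inequality in \eqref{eq:pairing} follows from \eqref{eq:range} and $d\ge3$ when $y<a$, and from the hypothesis when $y=a$.

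It remains to prove \eqref{eq:range}. For $y_0<y<a$, the density of $\tilde L$ at $y$ is at least that of $\tilde R$ at $y+2\theta$. This gives the first inequality. For the second, we need
\[
\tilde L(y_0,y]\le\tilde R(y_0+2\theta,2y+3\theta],
\]
which is trivial if $2y+3\theta\ge h$. Otherwise, cancel the part of $\tilde R$ on $(y_0+2\theta,y+2\theta]$ against $\tilde L$. What is left of $\tilde L$ has weights at most $(y+\theta)^2-\zeta$, and what is left of $\tilde R$ has weights at least this value. It therefore suffices to prove the same inequality for $L$ and $R$, namely
\[
q+\phi(2y+3\theta)\le\phi(y).
\]
Since $|\phi'|\le\phi(1)$ and $\theta\le\phi(a)/\Phi(a)\le\phi(y)/\Phi(y)$,
\[
\frac{q+\phi(2y+3\theta)}{\phi(y)}\le\frac{2\phi(1)}{\Phi(y)}+\exp\Big(-\frac32(y+\theta)(y+3\theta)\Big).
\]
Here $2\phi(1)<0.484$, and \eqref{eq:y0} gives $y+\theta\ge1$ and $y+3\theta\ge\max(1,3-2y)$. If $y\ge1/3$, the right-hand side is less than $0.484/0.63+e^{-3/2}<1$. If $y<1/3$, it is less than $0.968+e^{-7/2}<1$.
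\end{proof}

\end{document}
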